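\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\lam}{\lambda}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Al}{\mathcal{A}_{\mathrm{loc}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\oG}{\overline{G}}
\newcommand{\uG}{\underline{G}}
\newcommand{\wz}{\widehat{\mathcal{Z}}}
\newcommand{\bl}{\langle\lambda\rangle}

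\begin{document}

\title{Non-Uniqueness and a Second Efficient Frontier\\ in Contagious Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Shen and Zou express the mean-variance frontier of a Hawkes jump-diffusion market through
the solution $g$ of a non-local partial differential equation, which they state to be unique.
We work in their model, with a non-degenerate diffusion part and non-constant jump sizes, and
consider solutions with $g\le C(1+|\lam|)$, where $\lam$ is the jump intensity.
For one self-exciting component whose price jumps have nonzero mean, we find all such
solutions. They are classical and nonpositive, and they form a one-parameter family. The
condition $g=o(\lam^2)$ restores uniqueness, and the condition $|g|\le C+\epsilon\lam^2$ does
not, for any $\epsilon>0$.
For several components with linearly independent jump loadings, uniqueness holds if and only
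if the components with nonzero mean jump contain no cycle of excitation.
The largest solution gives the frontier of Shen and Zou. The smallest gives the exact frontier
for strategies that are square integrable up to each jump and have finite terminal variance.
In the above cases of non-uniqueness this second frontier is strictly better, for every horizon
and every initial intensity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large price movements arrive in clusters. A standard model for this is the point process of
\citet{hawkes}, in which every jump raises the intensity of later jumps. \citet{ah} solve
consumption and investment problems in a market driven by such a process, and \citet{sz} treat
the mean-variance (MV) problem. The latter authors find that the least variance of terminal
wealth with mean $\xi$ is
\begin{equation}\label{eq:intro}
\frac{e^{g(0,\lam_0)}}{1-e^{g(0,\lam_0)}}\,\big(\xi-x_0e^{rT}\big)^2 ,
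\end{equation}
where $g$ solves the non-local equation \eqref{eq:PDE} below. Their Lemma 3.2 states that this
equation has a unique solution, and their Lemma 3.1 states that $e^{g(t,\lam(t))}$ is bounded
away from zero.

We ask how far these results extend. Which conditions on a solution ensure that
\eqref{eq:intro} is the efficient frontier? Does \eqref{eq:intro} remain a lower bound on the
variance for all feedback strategies of the same form as the efficient one? In a
Poisson market neither question causes difficulty. Under contagion, uniqueness and the lower
bound can both fail, and they do fail in the numerical example of \citet{sz}. The frontier of
that paper is nevertheless correct for its own class of strategies, provided that $g$ is the
bounded solution.

The closest earlier work belongs to the general theory of quadratic hedging. There the bounded
solution corresponds to the opportunity process of \citet{ck07}.
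\citet[Theorem 2.4(2)]{jmss} prove, under a reverse H\"older inequality, that this process is
the only solution of its backward equation that lies between two positive constants.
\citet{cs} characterize opportunity processes as maximal solutions. It is also known that
false candidates exist. \citet{ck08} construct a continuous market in which a natural
candidate for the variance-optimal martingale measure is not optimal, and \citet{fmw} find a
continuum of solutions to the backward equation of power utility in a Brownian setting.
\citet{kr} uses self-exciting jumps to build strict local martingales. Among recent papers on
the control of Hawkes jump-diffusions, \citet{kt} approximate general kernels by Markovian
ones. \citet{lwx} establish dynamic programming for bounded costs and compact control sets,
and observe that moments of the state can diverge. To our knowledge, these works and their
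successors do not determine the solution set or the uniqueness class of \eqref{eq:PDE}.

Call a solution \emph{tempered} if $g\le C(1+|\lam|)$. This covers every solution with
$g\le0$, as the interpretation \eqref{eq:intro} requires. Under Assumption \ref{ass}, our
contributions are the following.
\begin{itemize}
\item There are a largest and a smallest tempered solution, and each gives an exact efficient
frontier through \eqref{eq:intro}. The largest corresponds to square-integrable strategies.
The smallest corresponds to strategies that are square integrable up to each jump time and
have finite terminal variance (Theorem \ref{thm:frontier}).

\item The two solutions coincide if the components with nonzero mean price jump contain no
cycle of excitation. If they contain a cycle and the jump loadings are linearly independent,
there is a continuum of solutions and the second frontier is strictly better
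(Theorem \ref{thm:cycle}). The strength of the excitation plays no role. For several
components, solutions are understood along characteristics.

\item For one self-exciting component with nonzero mean price jump, we classify the tempered
solutions (Theorem \ref{thm:class}). Each is classical and is determined by the time at which
it leaves the bounded solution. Beyond that time $-g$ is asymptotic to an explicit multiple
of $\lam^2$. Hence $o(\lam^2)$ is a sharp uniqueness class, and we obtain the exact
exponential rate of the second frontier as $\lam_0\to\infty$ (Corollary \ref{cor}).
\end{itemize}
The classification is the hardest part. Comparison arguments handle solutions of linear growth.
To exclude every rate between linear and quadratic, we prove a differential Harnack inequality,
in the spirit of \citet{ly}, and apply it at a point where two paths must cross.

Section \ref{sec:prob} describes the market. Section \ref{sec:pde} constructs the solutions,
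and Section \ref{sec:op} compares the two frontiers. Section \ref{sec:uni} treats the univariate
case, and Section \ref{sec:con} concludes. Appendices A and B contain the proofs of the
technical lemmas.

\section{Problem formulation}
\label{sec:prob}

\subsection{The Hawkes process}

Fix $T<\infty$ and a filtered probability space satisfying the usual conditions. It carries a
multi-dimensional Brownian motion $W$ and marked point processes $N_1,\dots,N_m$ without common
jumps. The compensator of $N_l(\dd t,\dd z)$ is $\lam_l(t-)\nu_l(\dd z)\dd t$, and
$\widetilde N_l$ is the compensated measure. With $N(t)$ the vector of jump counts,
\[
\dd\lam(t)=\alpha(\lam_\infty-\lam(t))\,\dd t+\beta\,\dd N(t),\qquad
\lam(0)=\lam_0\in\Rb_+^m:=(0,\infty)^m .
\]
Here $\alpha$ is a diagonal matrix with positive diagonal, and the vector $\lam_\infty$ and the
matrix $\beta$ have nonnegative entries. The process does not explode, and $\lam(t)$ stays in
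$\Rb_+^m$. Between jumps it follows the flow
$\phi_t(\lam):=\lam_\infty+e^{-\alpha t}(\lam-\lam_\infty)$.

We write $\beta_l$ for the $l$th column of $\beta$, $|\cdot|$ for the $\ell^1$ norm, and
$\bl:=1+|\lam|$. For a function $f$ of $\lam$, we put $f^l(\lam):=f(\lam+\beta_l)$. The letter
$C$ denotes constants that may change from line to line.

\subsection{The market and two classes of strategies}

There are a risk-free asset with rate $r$ and $k$ risky assets. The excess returns $R$ and the
wealth $X$ of a predictable strategy $\pi$ satisfy
\[
\dd R=B\,\dd t+\sigma\,\dd W+\sum_{l=1}^mJ_l\int z\,\widetilde N_l(\dd t,\dd z),
\qquad \dd X=rX\,\dd t+\pi^\top\dd R,\qquad X(0)=x_0 .
\]
The risk premium $B\in\Rb^k$, the volatility $\sigma$ and the jump loadings $J_l\in[0,1]^k$
are constant.

\begin{ass}\label{ass}
The matrix $A:=\sigma\sigma^\top$ is positive definite. Each $\nu_l$ is a probability measure
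on $(-1,\infty)$ with mean $\bar z_l$ and finite second moment $v_l>\bar z_l^{\,2}$.
\end{ass}

This assumption is in force throughout. Put $\vartheta:=B^\top A^{-1}B$ and
$\Sigma(\lam):=A+\sum_lv_l\lam_lJ_lJ_l^\top$. The set of components with nonzero mean price
jump is
\[
\Bb:=\{l:\ \bar z_lJ_l\ne0\}.
\]
Draw an arrow $l\to j$ when $\beta_{jl}>0$. A \emph{cycle in $\Bb$} is a directed cycle all of
whose vertices lie in $\Bb$. A loop $l\to l$ counts as a cycle.

\begin{definition}
Let $T_n$ be the $n$th jump time of $|N|$. A predictable strategy $\pi$ is \emph{admissible},
written $\pi\in\Ac$, if $\Eb\int_0^T\pi^\top\Sigma(\lam(t))\pi\,\dd t<\infty$. It is
\emph{locally admissible}, written $\pi\in\Al$, if $\pi1_{[0,T_n]}\in\Ac$ for every $n$ and
$\Eb[X(T)^2]<\infty$.
\end{definition}

The class $\Ac$ is that of \citet[Definition 2.2]{sz}. Both classes are linear spaces, and
$\Ac\subset\Al$. Since only finitely many jumps occur, $\Al$ excludes the classical doubling
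strategies of \citet{hk}, which place ever larger Brownian bets before a fixed date.

\begin{pro}\label{pro}
Given $\xi>x_0e^{rT}$ and $\mathcal K\in\{\Ac,\Al\}$, find
\[
\Vc(\mathcal K):=\inf\big\{\mathrm{Var}[X(T)]:\ \pi\in\mathcal K,\ \Eb[X(T)]=\xi\big\},
\qquad\inf\emptyset:=\infty .
\]
\end{pro}

\section{The non-local equation}
\label{sec:pde}

The equation derived by \citet{sz} is
\begin{equation}\label{eq:PDE}
g_t+g_\lam^\top\alpha(\lam_\infty-\lam)+U^\top\lam=\wz^\top\Gamma^{-1}\wz,\qquad g(T,\cdot)=0,
\end{equation}
where
\[
U_l:=e^{g^l-g}-1,\qquad \wz:=B+\sum_l\bar z_l\lam_lU_lJ_l,\qquad
\Gamma:=A+\sum_lv_l\lam_l(1+U_l)J_lJ_l^\top .
\]
We reverse time and set $G(\tau,\lam):=e^{g(T-\tau,\lam)}$ and $h:=-\log G$. For $a\in\Rb^k$,
let $Q_l(a):=\int(1+z\,a^\top J_l)^2\nu_l(\dd z)$, which is positive by Assumption \ref{ass}.
Define
\begin{align*}
Df&:=f_\tau-f_\lam^\top\alpha(\lam_\infty-\lam),\\
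\Lc^af&:=(2a^\top B+a^\top Aa)f+\sum_l\lam_l\big[Q_l(a)f^l-(1+2\bar z_la^\top J_l)f\big].
\end{align*}
Then $\Lc^aG/G=U^\top\lam+2a^\top\wz+a^\top\Gamma a$, so \eqref{eq:PDE} is equivalent to
\begin{equation}\label{eq:G}
DG=\min_a\Lc^aG
\end{equation}
with $G(0,\cdot)=1$. The minimum is attained at $a_G:=-\Gamma^{-1}\wz$.

\begin{definition}\label{def:sol}
A function $w$ on $[s,s']\times\Rb_+^m$ is \emph{regular} if it is Borel, bounded on bounded
sets, and Lipschitz along every characteristic $t\mapsto(\tau-t,\phi_t(\lam))$. Then $Dw$
denotes minus its derivative along these curves, and relations involving $Dw$ are required to
hold almost everywhere on each curve. A \emph{solution} is a positive function $G$ on
$[0,T]\times\Rb_+^m$, with $\log G$ regular, that satisfies \eqref{eq:G} and $G(0,\cdot)=1$.
It is \emph{tempered} if $G\le e^{C\bl}$ for some $C$.
\end{definition}

Differentiability along the flow is all that It\^o's formula needs here; compare
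\citet{davis}. In terms of $h$, equation \eqref{eq:G} reads $Dh=H(\lam,p)$, where
$p_l:=h^l-h$ and
\[
H(\lam,p):=\max_a\Big\{-2a^\top B-a^\top Aa
+\sum_l\lam_l\big[1+2\bar z_la^\top J_l-Q_l(a)e^{-p_l}\big]\Big\}.
\]
We use two upper bounds, the second of which holds for each $P\ge0$:
\begin{align}
H(\lam,p)&\le q(\lam):=|\lam|+\Big(B-\sum_l\bar z_l\lam_lJ_l\Big)^{\!\top}A^{-1}
\Big(B-\sum_l\bar z_l\lam_lJ_l\Big),\label{eq:H1}\\
H(\lam,p)&\le C_P\bl+C\sum_{l\in\Bb}\lam_l^2\,1_{\{p_l>P\}}.\label{eq:H2}
\end{align}
For \eqref{eq:H1}, drop the terms $Q_le^{-p_l}$ and maximize. For \eqref{eq:H2}, drop them
only when $p_l>P$. Each remaining bracket is at most $2\sqrt{Q_l}-Q_le^{-P}\le e^P$.
By \eqref{eq:H1}, every solution satisfies
\begin{equation}\label{eq:apriori}
h(\tau,\lam)\le h(s,\phi_{\tau-s}(\lam))+\int_0^{\tau-s}q(\phi_t(\lam))\,\dd t
\quad(s\le\tau),\qquad\text{and hence}\qquad h\le C\bl^2 .
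\end{equation}

The next three lemmas are proved in Appendix \ref{app:A}. The first is a maximum principle.

\begin{lemma}\label{lem:max}
Let $w$ be regular on $[s,s']\times\Rb_+^m$, with $w(s,\cdot)\le0$. Suppose that
$Dw\le cw+\sum_l\rho_lw^l$ on $\{w>0\}$, for some functions $c$ and $\rho_l\ge0$. Then $w\le0$
in each of the following cases:
\begin{itemize}
\item[(a)] the set $\{w>0\}$ is bounded, and $|c|+\sum_l\rho_l$ is bounded on it;
\item[(b)] $w\le e^{C\bl}$ and $|c|+\sum_l\rho_l\le C\bl$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:ratio}
Let $G$ and $G'$ have regular logarithms and satisfy \eqref{eq:G} on $[s,s']\times\Rb_+^m$.
Put $\rho_l:=\lam_lQ_l(a_G)G^l/G>0$. Then both $w=G'/G$ and $w=G/G'$ satisfy
\[
Dw\le\sum_l\rho_l\,(w^l-w).
\]
The $\rho_l$ are bounded on bounded sets. If $\log G$ is bounded, then $\sum_l\rho_l\le C\bl$.
\end{lemma}

\begin{lemma}\label{lem:exist}
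\begin{itemize}
\item[(i)] There is a solution $\oG$ with $e^{-\vartheta\tau}\le\oG\le1$. It is nonincreasing
in $\tau$.
\item[(ii)] Every tempered solution satisfies $G\le\oG$. If a solution satisfies
$G\ge e^{-C\bl}$ for $\tau\le s$, then $G\ge\oG$ for $\tau\le s$.
\item[(iii)] For each $s\in[0,T]$, there is a smallest solution $G_s$ among those that equal
$\oG$ for $\tau\le s$.
\item[(iv)] If $\log\psi$ is regular, $\psi(0,\cdot)=1$ and $D\psi\ge\min_a\Lc^a\psi$, then
$G_s(\tau,\cdot)\le\psi(\tau-s,\cdot)$ for $\tau\ge s$.
\end{itemize}
\end{lemma}

Thus $\uG:=G_0$ is the smallest of all solutions, $G_T=\oG$, and $0<\uG\le G_s\le\oG\le1$.

\begin{rmk}
The following heuristic, which the proofs do not use, explains why $\uG$ and $\oG$ can differ.
An investor with exposure $\eta$ to a component in $\Bb$ collects its compensator, so that her
distance to a target shrinks at a rate of order $\eta\lam$. A jump multiplies this distance by
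a factor of order $\eta$. Under self-excitation the jump also raises $\lam$, and over a further
time $t$ this shrinks the distance by about $e^{-\eta\beta t}$. For large $\eta$, the jump
therefore repays the loss it causes. Only the Brownian variance, of order $\eta^2$, limits the
position. This suggests taking $\eta$ of order $\lam$, which makes $h$ of order $\lam^2$.
\end{rmk}

\section{Efficient strategies and efficient frontiers}
\label{sec:op}

We first show that both extremal solutions solve a portfolio problem. The assertion about
$\Ac$ below is Theorem 4.1 of \citet{sz}, with the relevant solution specified.

\begin{theorem}\label{thm:frontier}
Let $(\mathcal K,G)$ be either $(\Ac,\oG)$ or $(\Al,\uG)$, and put $\gamma:=G(T,\lam_0)$. Then
\[
\Vc(\mathcal K)=\frac{\gamma}{1-\gamma}\,\big(\xi-x_0e^{rT}\big)^2\in(0,\infty].
\]
If $\gamma<1$, which holds whenever $B\neq0$, the infimum is attained by
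\begin{equation}\label{eq:pi}
\pi(t)=a_G(T-t,\lam(t-))\big(X(t-)-ce^{-r(T-t)}\big),\qquad
c:=x_0e^{rT}+\frac{\xi-x_0e^{rT}}{1-\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Y:=1+\int_0^\cdot\pi^\top\dd R$. Steps 1 and 2 show that
$\min_{\pi\in\mathcal K'}\Eb[Y(T)^2]=\gamma$, where
$\mathcal K':=\{e^{r(T-\cdot)}\pi:\pi\in\mathcal K\}$. For a bounded regular $f\ge0$,
integration by parts shows that $f(T-t,\lam(t))Y(t)^2$ has drift
\begin{equation}\label{eq:drift}
Y^2\big(\Lc^{\pi/Y}f-Df\big).
\end{equation}
This is a quadratic form in $(Y,\pi)$, and is read as such when $Y=0$.

\medskip\noindent\textbf{Step 1:} Prove the lower bound.

For $\pi\in\Ac$, the variable $\sup_tY(t)^2$ is integrable. By \eqref{eq:G} and
\eqref{eq:drift}, $\oG Y^2$ is a submartingale, so $\Eb[Y(T)^2]\ge\oG(T,\lam_0)$.

Now suppose only that $\pi1_{[0,T_n]}\in\Ac$ for all $n$. Appendix \ref{app:A} constructs
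$\uG$ as the increasing limit of functions $G^{(n)}\le1$. Here $G^{(0)}=0$, and for $n\ge1$
the function $G^{(n)}$ equals $1$ at $\tau=0$ and satisfies \eqref{eq:G} with the shifted
terms $G^l$ replaced by $(G^{(n-1)})^l$. The computation that gives \eqref{eq:drift} shows that
\[
G^{(n-|N(t)|)}(T-t,\lam(t))\,Y(t)^2,
\]
stopped at $T_n$, has nonnegative drift. It is dominated by $\sup_{t\le T\wedge T_n}Y(t)^2$,
which is integrable. Hence $\Eb[Y(T)^21_{\{T<T_n\}}]\ge G^{(n)}(T,\lam_0)$. Let $n\to\infty$.

\medskip\noindent\textbf{Step 2:} Show that the bound is attained.

Take $\pi(t)=a_G(T-t,\lam(t-))Y(t-)$. On $[0,T_n]$ both $\lam$ and $a_G$ are bounded, so
$\pi1_{[0,T_n]}\in\Ac$. By \eqref{eq:drift}, $GY^2$ is a nonnegative local martingale.
Therefore $\Eb[Y(T)^2]\le\gamma$, which settles the case of $\Al$.

If $G=\oG$, we also get $\Eb[Y(t\wedge T_n)^2]\le e^{\vartheta T}$. The drift of $Y^2$ is
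\[
2Y\pi^\top B+\pi^\top\Sigma\pi\ \ge\ \tfrac12\pi^\top\Sigma\pi-2\vartheta Y^2 .
\]
So $\Eb\int_0^{T\wedge T_n}\pi^\top\Sigma\pi\,\dd t$ is bounded in $n$, and $\pi\in\Ac$.

\medskip\noindent\textbf{Step 3:} Obtain the frontier.

The gains $\chi=X(T)-x_0e^{rT}=\int_0^Te^{r(T-t)}\pi^\top\dd R$, for $\pi\in\mathcal K$, form a
linear subspace of $L^2$. With $Y$ from Step 2, $\chi^*:=1-Y(T)$ is the projection of $1$ on
this subspace. Thus $\Eb[\chi]=\Eb[\chi\chi^*]$ and
$\Eb[\chi^*]=\Eb[(\chi^*)^2]=1-\gamma$. It follows that
\[
(\Eb[\chi])^2\le(1-\gamma)\,\Eb[\chi^2],
\]
with equality for multiples of $\chi^*$. This gives the formula for $\Vc$. The gain
$(c-x_0e^{rT})\chi^*$ has the required mean and is generated by \eqref{eq:pi}. If $B\ne0$, the
constant strategy $\pi=B$ has $\Eb[\chi]>0$, which forces $\gamma<1$.
\end{proof}

We next determine when the two frontiers differ.

\begin{theorem}\label{thm:cycle}
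\begin{itemize}
\item[(i)] If there is no cycle in $\Bb$, then $\oG$ is the only tempered solution, and
$\Vc(\Al)=\Vc(\Ac)$.
\item[(ii)] Suppose that $J_1,\dots,J_m$ are linearly independent and that $\Cc$ is a cycle in
$\Bb$. Put $\Lambda:=\sum_{l\in\Cc}\lam_l$. There are $C,\delta>0$ such that, for all
$0\le s<\tau\le T$ and $\lam\in\Rb_+^m$,
\begin{equation}\label{eq:gauss}
G_s(\tau,\lam)\le\exp\big(C(\tau-s)^{-3}-\delta(\tau-s)\Lambda^2\big)
\qquad\text{and}\qquad G_s(\tau,\lam)<\oG(\tau,\lam).
\end{equation}
In particular, the solutions $G_s$ are pairwise distinct, and $\Vc(\Al)<\Vc(\Ac)$ for every
$T>0$ and every $\lam_0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1:} Prove uniqueness in the absence of cycles.

Since $\Bb$ contains no cycle, there are integers $n_j\ge3$ such that $n_l\ge2n_j$ whenever
$l\in\Bb$ and $l\to j$. Let $V:=e^{L\tau}\sum_j(1+\lam_j)^{n_j}$. Young's inequality gives
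$\lam_l^2(1+\lam_j)^{n_j-1}\le\lam_l^{2n_j}+(1+\lam_j)^{n_j}$. Hence, with $C$ independent
of $L$,
\begin{equation}\label{eq:lyap}
V^l\ge V,\qquad\sum_{l\in\Bb}\lam_l^2(V^l-V)\le CV,\qquad DV\ge(L-C)V .
\end{equation}

Suppose that $\uG=\oG$ for $\tau\le s$, as is true for $s=0$. Put $h:=-\log\uG$,
$P:=1+\max_l|\beta_l|$ and $C_1:=C_P+|\alpha\lam_\infty|$. For
$s\le\tau\le s':=(s+1/C_1)\wedge T$, consider
\[
w:=h-\vartheta T-C_1(\tau-s)\bl .
\]
Then $w(s,\cdot)\le0$, and $h^l-h>P$ implies $w^l-w>1$. By \eqref{eq:H2},
\[
Dw\le\sum_{l\in\Bb}\rho_l(w^l-w),\qquad\rho_l:=C\lam_l^2\,1_{\{h^l-h>P\}} .
\]
For large $L$, \eqref{eq:lyap} shows that $w-\epsilon V$ satisfies the same inequality for
every $\epsilon>0$. The set $\{w>\epsilon V\}$ is bounded, by \eqref{eq:apriori}.
Lemma \ref{lem:max}(a) gives $w\le\epsilon V$, and so $w\le0$. By Lemma \ref{lem:exist}(ii),
$\uG=\oG$ for $\tau\le s'$. Finitely many repetitions reach $T$. Every tempered solution lies
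between $\uG$ and $\oG$, so (i) follows.

\medskip\noindent\textbf{Step 2:} Construct a barrier from a cycle.

For a large constant $M$, put $\delta:=M^{-1/2}/(1+T)$ and
\[
\Phi:=\Lambda^{3/2}+\delta\tau\Lambda^2-M^{3/2}(1+1/\tau)^3,\qquad
\psi:=e^{-\max(\Phi,0)},\qquad\psi(0,\cdot):=1 .
\]
On each bounded set, $\psi=1$ for small $\tau$, so $\log\psi$ is regular. Also $\psi^j\le\psi$
for all $j$. We claim that $D\psi\ge\min_a\Lc^a\psi$. On $\{\Phi\le0\}$ this holds because
$D\psi=0\ge\Lc^0\psi$.

On $\{\Phi>0\}$, one of the first two terms of $\Phi$ exceeds $\frac12M^{3/2}(1+1/\tau)^3$. In
either case $\Lambda\ge\frac12M(1+1/\tau)^2$. Since $D\Lambda\le C\Lambda$, we obtain
\begin{equation}\label{eq:DPhi}
-\frac{D\psi}{\psi}=D\Phi\le C\Lambda^{3/2}+C\delta(1+T)\Lambda^2+3M^{3/2}(1+1/\tau)^4
\le CM^{-1/2}\Lambda^2,
\end{equation}
with $C$ independent of $M$.

Choose $l\in\Cc$ with $\lam_l\ge\Lambda/m$. By linear independence, there is $b_l\in\Rb^k$ with
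$\bar z_lb_l^\top J_l=1$ and $b_l^\top J_j=0$ for $j\ne l$. Take $a:=\epsilon\Lambda b_l$, where
$\epsilon>0$ is fixed so that $\epsilon\,b_l^\top Ab_l\le1/m$ for all $l\in\Cc$. Because $\Cc$
is a cycle, a jump of any component in $\Cc$ raises $\Lambda$ by at least some $\beta_*>0$.
Thus $\psi^l/\psi\le e^{-\beta_*\sqrt\Lambda}$. The terms of $\Lc^a\psi$ with $j\ne l$ are
nonpositive, so for large $M$
\[
\frac{\Lc^a\psi}{\psi}\le C\Lambda+\frac{\epsilon\Lambda^2}{m}
+C\Lambda^3e^{-\beta_*\sqrt\Lambda}-\frac{2\epsilon\Lambda^2}{m}
\le-\frac{\epsilon\Lambda^2}{2m}.
\]
Together with \eqref{eq:DPhi}, this proves the claim for large $M$.
Lemma \ref{lem:exist}(iv) now gives the first inequality in \eqref{eq:gauss}.

\medskip\noindent\textbf{Step 3:} Show that the gap reaches every state.

Let $w:=1-G_s/\oG\ge0$. By Lemma \ref{lem:ratio},
$Dw+(\sum_l\rho_l)w\ge\sum_l\rho_lw^l$, with all $\rho_l>0$. Suppose that $w(\tau,\lam)=0$ for
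some $\tau>s$. Variation of constants shows that $w^l(\tau-t,\phi_t(\lam))=0$ for all $l$ and
almost all $t\in(0,\tau-s)$. Apply this repeatedly, with a fixed $l\in\Cc$ and sufficiently
small values of $t$. We obtain zeros of $w$ at times above $(s+\tau)/2$ and with $\Lambda$
arbitrarily large. This contradicts Step 2, because $\oG\ge e^{-\vartheta T}$. The remaining
assertions follow from Theorem \ref{thm:frontier}.
\end{proof}

\begin{rmk}
If $B=0$, then $\oG\equiv1$, and no admissible strategy earns an expected excess return. In
case (ii), the strategy \eqref{eq:pi} with $G=\uG$ still attains any mean $\xi$ with finite
variance. Its gain process is a strict local martingale. The improvement of the frontier is
thus a doubling effect, although the feedback coefficient $a_G$ is bounded along almost every
path.
\end{rmk}

\begin{rmk}
Linear independence cannot simply be omitted from (ii). Let $k=1$, $m=2$, $J_1=J_2=1$ and
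$\bar z_1=-\bar z_2\ne0$. Let both components have the same decay rate and long-run level, and
let all entries of $\beta$ be equal and positive. Each strip $\{|\lam_1-\lam_2|\le M\}$ is
preserved by the flow and by the jumps, and $q\le C\bl$ on it. By \eqref{eq:apriori},
$\uG\ge e^{-C\bl}$ on the strip. The proof of Lemma \ref{lem:exist}(ii) applies on any such
invariant set, so $\uG=\oG$.
\end{rmk}

\section{Analysis of the univariate case}
\label{sec:uni}

In this section $m=1$, $\beta>0$ and $\bar zJ\ne0$. The number $k$ of assets is arbitrary. We
drop the index $l$, write $f^+(\lam):=f(\lam+\beta)$, and put
\[
\kappa:=\bar z^{\,2}J^\top A^{-1}J>0,\qquad I(t):=\frac{1-e^{-2\alpha t}}{2\alpha}.
\]
If $\beta=0$ or $\bar zJ=0$, Theorem \ref{thm:cycle}(i) applies instead.

\subsection{All tempered solutions of (\ref{eq:PDE})}

\begin{theorem}\label{thm:class}
Let $m=1$, $\beta>0$ and $\bar zJ\neq0$. The tempered solutions are exactly the pairwise
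distinct functions $G_s$, $s\in[0,T]$. Each is of class $C^1$, and
\begin{equation}\label{eq:asym}
\lim_{\lam\to\infty}\frac{-\log G_s(\tau,\lam)}{\lam^2}=\kappa\,I(\tau-s),
\qquad\text{uniformly in }\tau\in[s,T].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:class}, the following hold.
\begin{itemize}
\item[(i)] Equation \eqref{eq:PDE} has exactly one tempered solution such that
$g(0,\lam)/\lam^2\to0$ along some sequence $\lam\to\infty$. It is bounded.
\item[(ii)] For every $\epsilon>0$, equation \eqref{eq:PDE} has a continuum of classical
solutions with $-C-\epsilon\lam^2\le g\le0$.
\item[(iii)] As $\lam_0\to\infty$,
\[
\Vc(\Al)=\exp\big(-(\kappa I(T)+o(1))\lam_0^2\big),\qquad\text{whereas}\qquad
\Vc(\Ac)\ge\frac{(\xi-x_0e^{rT})^2}{e^{\vartheta T}-1}\quad\text{for all }\lam_0 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:asym}, the condition in (i) holds exactly when $s=T$. For (ii), take all $s$ with
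$\kappa I(T-s)<\epsilon$. Part (iii) follows from Theorem \ref{thm:frontier},
\eqref{eq:asym} with $s=0$, and Lemma \ref{lem:exist}(i).
\end{proof}

\subsection{Two auxiliary results}

Put $\eta_0:=\bar zJ^\top A^{-1}B$ and $\omega:=v/\bar z^{\,2}$. The minimum of
$2a^\top B+a^\top Aa$ subject to $\bar za^\top J=\eta$ is $(\eta+\eta_0)^2/\kappa-\vartheta$.
So \eqref{eq:G} becomes $DG=\min_{\eta\in\Rb}\Lc_\eta G$, where
\begin{equation}\label{eq:Leta}
\Lc_\eta f:=\Big[\frac{(\eta+\eta_0)^2}{\kappa}-\vartheta\Big]f
+\lam\big[(1+2\eta+\omega\eta^2)f^+-(1+2\eta)f\big].
\end{equation}
We also use the coordinates
\[
x:=(\lam-\lam_\infty)e^{-\alpha\tau},\qquad u(\tau,x):=h(\tau,\lam),\qquad
\ell(\tau):=\beta e^{-\alpha\tau}.
\]
In these coordinates $D=\partial_\tau$, and a jump raises $x$ by
$\ell(\tau)\in[\beta e^{-\alpha T},\beta]$.

\begin{lemma}\label{lem:harnack}
Every solution is of class $C^1$. Moreover, for $0\le\tau<\tau'\le T$ and $0<x\le x'$,
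\begin{equation}\label{eq:harnack}
u(\tau',x')\le u(\tau,x)+C(\tau'-\tau)\Big(1+x'+\frac{x'-x}{\tau'-\tau}\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

A \emph{staircase} is a path that alternates between two moves. The first follows a
characteristic in the direction of decreasing $\tau$, possibly for zero time. The second is a
jump from $\lam$ to $\lam+\beta$. Joining the two ends of each jump by a segment gives a
continuous curve in the $(\tau,x)$ plane, which we call the \emph{trace} of the staircase.

\begin{lemma}\label{lem:stair}
Let $w$ be $C^1$ on $[s,s']\times\Rb_+$, and suppose that $Dw<0$ at every point where $w>0$ and
$w^+\le w$. Then every point of $\{w>0\}$ is the start of a staircase in $\{w>0\}$ that either
reaches $\tau=s$ after finitely many jumps or makes infinitely many jumps.
\end{lemma}

\begin{proof}
Follow the characteristic until $\tau=s$ or until the first point where $w^+\ge w$. In the
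second case, jump and repeat. Neither move decreases $w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}

Let $G$ be a tempered solution. Then $G\le\oG\le1$, and $G$ is $C^1$. Let $s$ be the largest
time such that $G=\oG$ for $\tau\le s$. If $s=T$, then $G=G_T$ and \eqref{eq:asym} is clear.
Assume that $s<T$. We show in four steps that $G$ satisfies \eqref{eq:asym} and equals $G_s$.
This suffices, because by Theorem \ref{thm:cycle}(ii) each $G_s$ is a tempered solution that
leaves $\oG$ exactly at time $s$.

Steps 1 and 2 prove that $h$ grows faster than linearly:
\begin{equation}\label{eq:super}
\inf_{\lam>0}\big(h(\tau_1,\lam)-K\lam\big)>-\infty
\qquad\text{for all }\tau_1\in(s,T]\text{ and }K>0 .
\end{equation}
Fix $\tau_1$ and $K$. We may assume that $K$ is so large that $\eta:=e^{\beta K/2}$ satisfies
\begin{equation}\label{eq:Klarge}
(1+2\eta+\omega\eta^2)e^{-\beta K}\le1+\eta,\qquad\eta\ge\alpha K .
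\end{equation}
By \eqref{eq:harnack}, there is a constant $C_H$ with the following property. If
$x\ge1+\beta$ and $x-\beta\le x_1\le x_2\le x+\beta$, then
\begin{equation}\label{eq:CH}
u(\tau+1/x,x_2)\le u(\tau,x_1)+C_Hx,\qquad
u(\tau+t,x_2)\le u(\tau,x_2)+C_Hx\quad(0\le t\le1/x),
\end{equation}
whenever the times lie in $[0,T]$. Put
$K':=K(\lam_\infty+e^{\alpha T})+C_H+\vartheta T+1$.

\medskip\noindent\textbf{Step 1:} Find a staircase to infinity on which $h$ is large.

Let $P:=(K'+1)\beta$, $C_1:=C_P+(K'+1)\alpha\lam_\infty+1$ and
$s':=\tau_1\wedge(s+1/C_1)$. On $[s,s']\times\Rb_+$, consider
\[
w:=h-\big(K'+C_1(\tau-s)\big)(1+\lam).
\]
Where $w^+\le w$ we have $h^+-h\le P$, and then \eqref{eq:H2} gives $Dw<0$.

The ratio $h/(1+\lam)$ is unbounded on $[s,s']\times\Rb_+$. Otherwise
Lemma \ref{lem:exist}(ii) would give $G=\oG$ up to time $s'$. Since $h$ is bounded on bounded
sets, there is a point with $w>0$ whose $x$-coordinate $\bar x$ is at least $1+\beta$.
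Lemma \ref{lem:stair} gives a staircase from this point. It cannot reach $\tau=s$, because
$w(s,\cdot)<0$. So it makes infinitely many jumps, and $x\to\infty$ along it. Every point
$(\tau,x)$ of its trace $S_1$ satisfies
\begin{equation}\label{eq:high}
u(\tau,x_2)\ge K'x\qquad\text{for some }x_2\in[x,x+\beta].
\end{equation}

Since $u(s,\cdot)\le\vartheta T$, \eqref{eq:high} and the second inequality in \eqref{eq:CH}
force $\tau-1/x>s$ on $S_1$. Therefore the shifted curve
\[
S_1':=\{(\tau-1/x,\,x):(\tau,x)\in S_1\}
\]
runs from the line $x=\bar x$ to $x=\infty$ inside the strip $s<\tau<\tau_1$.

\medskip\noindent\textbf{Step 2:} Show that no staircase on which $h$ is small can cross
$S_1'$.

Put $c_0:=K(\lam_\infty+\bar xe^{\alpha T})$, $c_1:=1+(\eta+|\eta_0|)^2/\kappa$ and
\[
f:=\exp(-K\lam+c_0+c_1\tau),\qquad V:=\exp\big(1+\lam-Me^{-L\tau}\big).
\]
Then $f\ge1$ on $\{x\le\bar x\}$. By \eqref{eq:Leta} and \eqref{eq:Klarge},
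\[
\Lc_\eta f/f\le c_1-1-\alpha K\lam<Df/f .
\]
On $\{V<1\}$ we have $DV/V\ge L(1+\lam)-\alpha\lam_\infty$. So we can fix $L$, independently
of $M$, such that $DV\ge\Lc_\eta V$ on that set.

Let $\psi:=f+V$ and $\widetilde w:=G/\psi-1$ on $[s,\tau_1]\times\Rb_+$. Since $G\le1$, at
every point where $\widetilde w>0$ we have $f<1$ and $V<1$, and hence
\begin{equation}\label{eq:low}
\bar x<x\le\lam<M,\qquad h<K\lam .
\end{equation}
If also $\widetilde w^+\le\widetilde w$, then $G^+/G\le\psi^+/\psi$, and
\[
DG/G\le\Lc_\eta G/G\le\Lc_\eta\psi/\psi<D\psi/\psi .
\]
Thus $D\widetilde w<0$ there, and Lemma \ref{lem:stair} applies.

Suppose that $\widetilde w(\tau_1,\lam)>0$ for some $\lam$. By \eqref{eq:low}, the staircase
from this point makes finitely many jumps. Its trace therefore joins the line $\tau=\tau_1$ to
the line $\tau=s$ inside $\{\bar x<x<M\}$. The curve $S_1'$ joins the other two sides of this
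rectangle, so the two curves meet at some point $(\tau,x)$. By \eqref{eq:low} and
\eqref{eq:high}, there are $x_1\in[x-\beta,x]$ and $x_2\in[x,x+\beta]$ with
\[
u(\tau,x_1)\le K(\lam_\infty+e^{\alpha T})x,\qquad u(\tau+1/x,x_2)\ge K'x .
\]
This contradicts \eqref{eq:CH} and the choice of $K'$. Hence $G\le f+V$ at time $\tau_1$.
Letting $M\to\infty$ proves \eqref{eq:super}.

\medskip\noindent\textbf{Step 3:} Pass from superlinear to quadratic growth.

Fix $\epsilon\in(0,1)$ with $s+2\epsilon<T$. Choose $K_0>0$ such that, for all $K\ge K_0$,
\begin{equation}\label{eq:K0}
2e^{-\beta K}+\omega e^{-\beta K/2}\le\epsilon,\qquad e^{\beta K/2-\alpha T}\ge2\alpha K,
\qquad\int_{K_0}^\infty2e^{\alpha T-\beta y/2}\,\dd y\le\epsilon .
\end{equation}
By \eqref{eq:super}, $h(s+\epsilon,\lam)\ge K_0\lam-c_\epsilon$ for some constant $c_\epsilon$.

Fix $\tau_2\in[s+2\epsilon,T]$ and a level $\lam_*$ so large that
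$K_*:=(2/\beta)\log(\kappa\lam_*)>K_0$. On $[s+\epsilon,\tau_2]$, define functions $n$, $\eta$,
$K$ and $c$ by
\begin{gather*}
n(\tau):=\kappa\lam_*e^{-\alpha(\tau_2-\tau)},\qquad\eta:=\min\big(e^{\beta K/2},n\big),\\
\dot K=-\alpha K+(2-\epsilon)\eta,\qquad\dot c=(n+|\eta_0|)^2/\kappa,\qquad
K(s+\epsilon)=K_0,\quad c(s+\epsilon)=c_\epsilon .
\end{gather*}
While $K\in[K_0,K_*]$, we have $\eta\ge e^{\beta K/2-\alpha T}\ge2\alpha K$, and so
$\dot K\ge\frac12e^{\beta K/2-\alpha T}$. Hence $K\ge K_0$ throughout. By the last condition in
\eqref{eq:K0}, $K\ge K_*$ and $\eta=n$ on $[s+2\epsilon,\tau_2]$. Integration gives
\begin{equation}\label{eq:Kc}
K(\tau_2)\ge(2-\epsilon)\kappa\lam_*I(\tau_2-s-2\epsilon),\qquad
c(\tau_2)\le\kappa\lam_*^2I(\tau_2-s)+c_\epsilon+C(1+\lam_*).
\end{equation}

Let $f:=\exp(-K(\tau)\lam+c(\tau))$. The first condition in \eqref{eq:K0} gives
$(1+2\eta+\omega\eta^2)e^{-\beta K}\le1+\epsilon\eta$. Therefore
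\[
\Lc_\eta f/f\le\dot c-(2-\epsilon)\eta\lam=\dot c-(\dot K+\alpha K)\lam\le Df/f .
\]
So $D(G-f)\le\Lc_\eta(G-f)$, with $\eta$ bounded, $G-f\le1$, and $G\le f$ at time
$s+\epsilon$. Lemma \ref{lem:max}(b) gives $G\le f$. We evaluate this at $(\tau_2,\lam_*)$ and
use \eqref{eq:Kc}. As $I$ is $1$-Lipschitz and $I(0)=0$,
\[
\frac{h(\tau_2,\lam_*)}{\kappa\lam_*^2}\ge I(\tau_2-s)-(4+T)\epsilon-\frac{C_\epsilon}{\lam_*},
\]
where $C_\epsilon$ does not depend on $\tau_2$ or $\lam_*$. The same inequality holds for
$\tau_2\in[s,s+2\epsilon]$, because $h\ge0$.

In the other direction, $q(\lam)=\kappa\lam^2+O(1+\lam)$, so \eqref{eq:apriori} gives
\[
h(\tau,\lam)\le\kappa I(\tau-s)\lam^2+C(1+\lam),\qquad\tau\in[s,T].
\]
Since $\epsilon$ was arbitrary, $h(\tau,\lam)/\lam^2\to\kappa I(\tau-s)$ uniformly on $[s,T]$.
This applies in particular to $G_s$.

\medskip\noindent\textbf{Step 4:} Identify $G$ with $G_s$.

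By minimality, $G_s\le G$. For $0<\delta<T-s$, let $G'(\tau,\lam):=G(\tau+\delta,\lam)$. This
function satisfies \eqref{eq:G} for $\tau\in[s,T-\delta]$, and
\[
G'(s,\cdot)\le\oG(s+\delta,\cdot)\le\oG(s,\cdot)=G_s(s,\cdot).
\]
The difference $I(\tau+\delta-s)-I(\tau-s)$ is bounded below by a positive constant. By Step 3,
the set $\{G'>G_s\}$ is therefore bounded. Lemmas \ref{lem:ratio} and \ref{lem:max}(a), applied
to $G'/G_s-1$, give $G'\le G_s$. Letting $\delta\to0$ and using continuity, we obtain
$G\le G_s$. \qed

\subsection{Comparisons with earlier statements}

Table 1 of \citet{sz} has $k=m=1$, $J=1$, $\bar z=-0.02$, $v=0.06$, $\sigma=0.2$, $\alpha=5$,
$\beta=0.1$ and $T=2$. Theorem \ref{thm:class} applies, although the branching ratio
$\beta/\alpha$ is only $0.02$. So the uniqueness in their Lemma 3.2 fails for these parameters,
even among classical solutions with $g\le0$. Here $\kappa I(T)\approx10^{-3}$. The gap between
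the frontiers is positive at every $\lam_0$, but we do not claim that it is numerically large
at the intensities they plot.

The lower bound in their Lemma 3.1 also fails for $\uG$, by \eqref{eq:gauss} and the
unboundedness of $\lam(t)$. Their proof uses the pathwise inequality
$e^{g(t,\lam(t))}\ge e^{g(0,\lam_0)}$, whereas the submartingale property gives it only in
expectation. Their existence argument is set in a class of functions bounded away from zero,
and in that class uniqueness does hold.

For $k=1$, each process $G_s(T-t,\lam(t))$ is bounded, strictly positive, and has drift
$G_s\wz^2/\Gamma$. It therefore solves the backward equation (2.18) of \citet{jmss}. The
uniqueness assertion at the end of their Theorem 2.4(1) must accordingly be read together with
the integrability condition in its part (b).

\section{Conclusion}
\label{sec:con}

A cycle of excitation among components with nonzero mean jump gives the MV problem a second
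efficient frontier, provided that the jump loadings are linearly independent. For one Hawkes
component we have found all tempered solutions of the non-local equation, a sharp uniqueness
class, and the exact exponential rate of the second frontier. We have not treated solutions
that are not tempered. For several components, the classification of solutions remains open,
as does an exact criterion for linearly dependent loadings.

\appendix

\section{Proofs of Lemmas \ref{lem:max}--\ref{lem:exist}}
\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:max}]
(a) Let $M(\tau)$ be the supremum of $\max(w,0)$ over $[s,\tau]\times\Rb_+^m$. It is finite.
Integration along characteristics gives $M(\tau)\le C\int_s^\tau M(t)\,\dd t$, so $M=0$.

(b) With $C$ as in the hypothesis, let $V:=\exp\big((C+1)\bl-Me^{-L\tau}\big)$, where $M>0$ is
a constant. On $\{w>V\}$ we have $\bl<Me^{-L\tau}$. This set is therefore bounded, and on it
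\[
DV/V\ge L\bl-C',\qquad\Big(cV+\sum_l\rho_lV^l\Big)\Big/V\le C'\bl,
\]
where $C'$ does not depend on $L$ or $M$. For $L=2C'$, part (a) applies to $w-V$. Thus
$w\le V$, and we let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
Write $a:=a_G$, $y_l:=G^l/G$, $w:=G'/G$ and $t_l:=w^l/w$. For every $a'$,
\[
\frac{\Lc^{a'}G'}{G'}=\frac{\Lc^{a'}G}{G}+\sum_l\lam_ly_lQ_l(a')(t_l-1).
\]
Taking $a'=a$ gives $Dw/w\le\sum_l\rho_l(t_l-1)$, which is the inequality for $G'/G$.

For the other inequality, put $\zeta_l:=1+z\,a^\top J_l$ and $\zeta_l':=1+z\,(a')^\top J_l$.
Since $a$ minimizes a quadratic function,
\[
\frac{\Lc^{a'}G}{G}=\frac{DG}{G}+(a'-a)^\top\Gamma(a'-a)
\ge\frac{DG}{G}+\sum_l\lam_ly_l\int(\zeta_l'-\zeta_l)^2\,\dd\nu_l .
\]
Completing the square gives $(\zeta'-\zeta)^2+(t-1)(\zeta')^2\ge(1-1/t)\zeta^2$ for $t>0$. We
combine these relations and minimize over $a'$, which yields
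$Dw/w\ge\sum_l\rho_l(1-1/t_l)$. This is the inequality for $1/w=G/G'$.

The $\rho_l$ are bounded on bounded sets because $\log G$ is, and $\Gamma\ge A$. If $\log G$ is
bounded, the $y_l$ lie between two positive constants. From $\Lc^aG\le\Lc^0G$ and
$1+2\bar z_la^\top J_l\le2\sqrt{Q_l(a)}\le\frac12y_lQ_l(a)+2/y_l$, we get
\[
-\vartheta+\sum_l\lam_l\Big(\tfrac12y_lQ_l(a)-\frac2{y_l}\Big)\le\sum_l\lam_ly_l .
\]
Hence $\sum_l\rho_l\le C\bl$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
Write $\min_a\Lc^aG=F(\lam,G,G^1,\dots,G^m)$. The function $F(\lam,y,f_1,\dots,f_m)$ is smooth
for $y>0$ and $f_l\ge0$. It is nondecreasing in each $f_l$, and
\[
-q(\lam)y\le F\le\sum_l\lam_l(f_l-y).
\]
Fix a time $s$ and Borel data at time $s$ with values in $[e^{-\vartheta T},1]$. For a Borel
function $f$ with values in $[0,1]$, let $y=\Tc f$ solve the ordinary differential equation
$Dy=F(\lam,y,f^1,\dots,f^m)$ along each characteristic, with these data. The bounds on $F$
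show that $\Tc f$ exists up to time $T$ and satisfies $e^{-C\bl^2}\le\Tc f\le1$. It is Borel,
by Picard iteration.

By comparison for scalar differential equations, $\Tc$ is monotone. For the same reason,
$f\le\psi$ implies $\Tc f\le\psi$ whenever $\psi>0$ satisfies $D\psi\ge\min_a\Lc^a\psi$ and
dominates the data. The analogous statement holds for subsolutions. By dominated convergence,
a monotone limit of iterates of $\Tc$ satisfies \eqref{eq:G}.

Take $s=0$ and data $1$. The function $e^{-\vartheta\tau}$ is a subsolution, because
$\min_a\Lc^a1=-B^\top\Sigma^{-1}B\ge-\vartheta$. So the iterates $\Tc^n1$ decrease to a
solution $\oG\ge e^{-\vartheta\tau}$. Lemmas \ref{lem:ratio} and \ref{lem:max}(b), applied to
$G/\oG-1$ and to $\oG/G-1$ with the rates $\rho_l$ of $\oG$, give (ii). Applied to
$\oG(\cdot+\delta,\cdot)/\oG-1$, they show that $\oG$ is nonincreasing in $\tau$. This
proves (i).

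Finally, take data $\oG(s,\cdot)$ at time $s$. The iterates $\Tc^n0$ increase and stay below
every supersolution that dominates the data. Their limit, extended by $\oG$ for $\tau\le s$,
is $G_s$. This proves (iii) and (iv). For $s=0$, these iterates are the functions $G^{(n)}$
used in Theorem \ref{thm:frontier}.
\end{proof}

\section{Proof of Lemma \ref{lem:harnack}}
\label{app:B}

In the coordinates $(\tau,x)$, the equation is
\begin{equation}\label{eq:u}
u_\tau(\tau,x)=H\big(\lam_\infty+xe^{\alpha\tau},\ u(\tau,x+\ell(\tau))-u(\tau,x)\big),
\qquad u(0,\cdot)=0 .
\end{equation}
The function $H$ is smooth. By \eqref{eq:Leta}, the optimal exposure in $H(\lam,p)$ is
\[
\eta^*=\frac{\kappa\lam(1-e^{-p})-\eta_0}{1+\kappa\omega\lam e^{-p}}\le\kappa\lam+|\eta_0| .
\]
The envelope theorem and \eqref{eq:H1} give a constant $C_0$ such that, for all $\lam$ and $p$,
\begin{equation}\label{eq:Hder}
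H_p\ge0,\qquad\alpha H_\lam\le\alpha(1+2\eta^*)\le C_0(1+\lam),\qquad H\le C_0(1+\lam)^2 .
\end{equation}

\medskip\noindent\textbf{Step 1:} Prove that $u$ is $C^1$.

Since $\dot\ell\ne0$, the shifted term in \eqref{eq:u} moves across the characteristics. Such
transversality is a known source of smoothing in hyperbolic systems; see \citet{kmit}. We give
a direct argument.

As $u$ is locally bounded, \eqref{eq:u} shows that it is Lipschitz in $\tau$, locally uniformly
in $x$. For $t<T$ and small $d>0$, define $t'$ by $\ell(t')=\ell(t)-d$. Then
\[
t'=t+\frac{d}{\alpha\ell(t)}+O(d^2),\qquad\frac{\dd t'}{\dd t}=1+\frac d{\ell(t)}+O(d^2).
\]
Let $\Delta(t):=u(t',x+d)-u(t,x)$. The points $(t',x+d)$ and $(t,x)$ jump to the same
$x$-coordinate $y:=x+\ell(t)$. Hence, for almost every $t$,
\begin{equation}\label{eq:Delta}
\dot\Delta=\frac{\dd t'}{\dd t}\,
H\big(\lam_\infty+(x+d)e^{\alpha t'},\,u(t',y)-u(t,x)-\Delta\big)
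-H\big(\lam_\infty+xe^{\alpha t},\,u(t,y)-u(t,x)\big).
\end{equation}
We have $|u(t',y)-u(t,y)|\le Cd$ and $|\Delta(0)|\le Cd$. Thus
$|\dot\Delta|\le C(|\Delta|+d)$, and Gronwall's inequality gives $|\Delta|\le Cd$. The
constants stay bounded as $t\uparrow T$. So $u$ is locally Lipschitz in both variables, and by
\eqref{eq:u} the derivative $u_\tau$ is continuous.

We can now expand \eqref{eq:Delta} to first order:
\[
\dot\Delta=-H_p\Delta+d\,b(t,x)+o(d),\qquad\Delta(0)=\frac{d\,u_\tau(0,x)}{\alpha\beta}+o(d).
\]
Here $b$ is continuous up to $t=T$, and the errors are locally uniform. So $\Delta/d$ converges
locally uniformly to the solution of a linear differential equation with continuous
coefficients. Since
\[
u(t,x+d)-u(t,x)=\Delta(t)-\frac{d\,u_\tau(t,x)}{\alpha\ell(t)}+o(d),
\]
the continuous function $u$ has a continuous right derivative in $x$, which extends
continuously to $t=T$. Hence $u$ is $C^1$. By \eqref{eq:u}, $u_\tau$ is also $C^1$. In
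particular, $\partial_\tau u_x$ exists and equals $\partial_xu_\tau$.

\medskip\noindent\textbf{Step 2:} Bound a sequence of directional derivatives.

Let $x>0$, so that $\lam>\lam_\infty$. For $j=0,1,2,\dots$, put
\[
\partial_j:=\partial_\tau+j\alpha\ell(\tau)\partial_x,\qquad u_j:=\partial_ju,\qquad
E_j:=C_0e^\tau(1+\lam+j\beta)^2 .
\]
We claim that $u_j\le E_j$. For $j=0$ this follows from \eqref{eq:Hder}.

Let $j\ge1$. Because $\dot\ell=-\alpha\ell$, we have $\partial_j(u^+)=(u_{j-1})^+$. Also
$\partial_j\lam=\alpha(\lam-\lam_\infty+j\beta)>0$. Applying $\partial_j$ to \eqref{eq:u}
gives
\[
\partial_\tau u_j=H_p\big((u_{j-1})^+-u_j\big)+\alpha(u_0-u_j)
+\alpha(\lam-\lam_\infty+j\beta)H_\lam .
\]
By induction, $(u_{j-1})^+\le(E_{j-1})^+=E_j$. Moreover $u_0\le E_j$, and by \eqref{eq:Hder}
the last term is at most $E_j\le\partial_\tau E_j$. Therefore
\[
\partial_\tau(u_j-E_j)\le-(H_p+\alpha)(u_j-E_j).
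\]
At $\tau=0$ we have $u_x=0$, so $u_j=u_0\le E_j$. The claim follows.

\medskip\noindent\textbf{Step 3:} Integrate along a segment.

Let $c\ge0$, and choose $j$ with $j\alpha\ell\le c<(j+1)\alpha\ell$. Then $u_\tau+cu_x$ is a
convex combination of $u_j$ and $u_{j+1}$, and $j\beta\le ce^{\alpha T}/\alpha$. Step 2 gives
\[
u_\tau+cu_x\le C(1+x+c)^2\qquad\text{for all }x>0,\ c\ge0 .
\]
Integrating from $(\tau,x)$ to $(\tau',x')$, with $c=(x'-x)/(\tau'-\tau)$, proves
\eqref{eq:harnack}. \qed

\end{document}
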